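# Minimax Rates for Gradual Changes in the Largest Eigenvalue of a Locally Stationary Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature of a time series may stay constant while the moments that determine it keep moving. We ask how accurately one can then locate the time at which the feature starts to change. Our feature is the largest eigenvalue of the covariance matrix of a centred, locally stationary, geometrically mixing process of fixed dimension with bounded sixth moments. Suppose that it leaves its initial value with a cusp of order $k>1$, and that a spectral gap allows at most $m$ eigenvalues near the top. For known $k$ and $m$, we show that the minimax rate is exactly $T^{-m/(1+(3m-1)k)}$. The lower bound already holds for independent Gaussian observations with uncorrelated components. Vogt and Dette obtained essentially the rate $T^{-1/(2k+2)}$ for features in one-to-one correspondence with a set of moments. For the largest eigenvalue, this rate can be improved if $(m-1)k<2m-1$. If $(m-1)k>2m-1$, every estimator misses it on some fixed process. When the order of the change is imposed only on an integrated measure of time-variation, the minimax exponent drops to $1/(3k)$ for all $m\ge2$.

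## 1 Introduction

Multivariate time series are often monitored through a single extreme quantity. In finance, the largest eigenvalue of the covariance matrix of returns is the variance of the riskiest portfolio of unit length. In quality control, one follows the largest of several variances. Such a quantity can be stable for a long time although the process is not: the leading direction may rotate, and the components may take turns at the top. The time of interest is the point $u_0$ at which the quantity itself begins to move.

Vogt and Dette (2014, 2015) gave a general method for locating gradual changes in locally stationary processes. If the feature departs from its initial value like $(u-u_0)^k$, their estimator has the rate $T^{-1/(2k+2)}$, up to a factor that may diverge arbitrarily slowly. The 2014 version admits any feature that is determined by a set of moments. The argument also needs the moments to be determined by the feature, and the published version requires a one-to-one correspondence. It is natural to ask how much of the result survives without this requirement.

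We answer this question for the largest eigenvalue. If at most $m$ eigenvalues can be close to the top and the change has a cusp of order $k>1$, then under the conditions of Section 5.1 the minimax rate is
$$\delta_T=T^{-m/(1+(3m-1)k)}.\tag{1.1}$$
Thus each further eigenvalue near the top costs a power of $T$. Even when the largest eigenvalue never changes, the minimax rate for estimating its value is $T^{-m/(3m-1)}$. Both effects come from nonstationarity. For a stationary process, Weyl's inequality gives the rate $T^{-1/2}$ whatever the multiplicity.

The following heuristic explains (1.1). Local stationarity lets the eigenvalues move by $h$ in time $h$. For small $h$, a stretch of this length has a low signal-to-noise ratio $s=(Th^3)^{1/2}$. We show that such movements can hide a shift of order $h$ in the largest eigenvalue from all moments of order less than $m$. A window of length $\delta$ then carries information of order $(\delta/h)s^{2m}$. Setting this equal to one with $h=\delta^k$ gives (1.1).

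Most nonparametric work on gradual changes concerns the mean. There the rate $T^{-1/(2k+1)}$, which is (1.1) with $m=1$, is known [see Mallik, Banerjee and Sen (2013), and Raimondo (1998) and Goldenshluger, Tsybakov and Zeevi (2006) for minimax theory]. Recent contributions include Bastian and Dette (2025) and Hušková, Neumeyer and Selk (2026). Closest to our setting is Mies (2023), who estimates integrals of smooth functions of time-varying moments at the rate $T^{-1/2}$ and tests for changes while other moments drift. Integrated eigenvalues are studied by Aït-Sahalia and Xiu (2019) and van Delft and Dette (2024). This line of work rests on Taylor expansions, which are not available where eigenvalues cross. Reiß and Winkelmann (2023) show that a spectral gap affects the detection rate of rank tests for time-varying covariance matrices. To our knowledge, the exponents in (1.1) are new for every $m\ge2$.

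Several ingredients of the proofs are borrowed. Lower bounds by moment matching are classical [see Lepski, Nemirovski and Spokoiny (1999)]. The link between the first unmatched moment and the divergence at low signal-to-noise ratio is familiar from multi-reference alignment [see Bandeira, Niles-Weed and Rigollet (2020), Balanov, Bendory and Edidin (2026) and, for dependent latent variables, Abraham et al. (2025)]. That a polynomial needs degree $m$ to recognize the largest of $m$ numbers is essentially the one-in-a-box theorem of Minsky and Papert (1969).

Our main difficulty is that whole Lipschitz paths must be matched while they stay on different level sets. Independent bumps on disjoint intervals cannot do this, because the level is exposed wherever a bump ends. We construct dependent priors instead, and compare the resulting mixtures by an induction of the kind used to exclude zeros of partition functions [see Scott and Sokal (2005)]. Our estimator uses averaged characteristic polynomials and their logarithmic derivatives, a device known from Marcus, Spielman and Srivastava (2015).

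Section 2 describes the model. Sections 3 and 4 construct the estimator, and Section 5 states the upper and lower bounds. All proofs are in the Appendix.

## 2 Model Setting

Let $\{X_{t,T}:t=1,\dots,T\}$ be locally stationary in the sense of Vogt and Dette (2015, Definition 2.1), with stationary approximations $\{X_t(u)\}$, $u\in[0,1]$. Let $F$ be a measurable map into the real symmetric $d\times d$ matrices. We write $\|\cdot\|$ for the operator norm, $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ for the eigenvalues of $A$, and $c-A$ for $c\,\mathrm{Id}-A$. The feature of interest is
$$\lambda(u)=\lambda_1(\Theta(u)),\qquad \Theta(u)=\mathbb E[F(X_t(u))].$$

**Example 1.** For a centred process in $\mathbb R^d$ and $F(x)=xx^\top$, the feature is the variance of the first principal component.

**Example 2.** For $F=\mathrm{diag}(f_1,\dots,f_d)$, it is the largest of $d$ moments, such as means or variances.

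The function $\lambda$ is constant on $[0,u_0]$, whereas $\Theta$ may vary everywhere. Applying the measure of time-variation of Vogt and Dette to $\lambda$ itself gives
$$\mathscr D(u)=\sup_{v\le u}\Big|\int_0^v\lambda-\frac vu\int_0^u\lambda\Big|.$$
Subtracting $\lambda(0)$ from $\lambda$ does not change $\mathscr D$. Hence, for $u\ge u_0$,
$$\frac{u_0}{u}\Big|\int_{u_0}^u(\lambda-\lambda(0))\Big|\le\mathscr D(u)\le\int_{u_0}^u|\lambda-\lambda(0)|.\tag{2.1}$$
A change of order $k$ therefore corresponds to the smoothness index $\kappa=k+1$ in their notation.

Our lower bounds use the following special case of Example 1.

**Definition 2.1.** Let $m\le d$ and $\theta:[0,1]\to[-\frac12,2]^m$. We denote by $\mathbb P_\theta$ the law of
$$X_{t,T}=\mathrm{diag}\big(1+\theta_1(t/T),\dots,1+\theta_m(t/T),\tfrac14,\dots,\tfrac14\big)^{1/2}\varepsilon_t,$$
where the $\varepsilon_t$ are independent standard normal vectors in $\mathbb R^d$. If $\theta$ is Lipschitz, we call this a *diagonal Gaussian process*.

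Such a process is locally stationary, and $\lambda=1+\max_i\theta_i$.

## 3 A Local Estimator of the Largest Eigenvalue

Fix an interval $I\subset[0,1]$ and a resolution $h>0$. Put $n=\lceil Th\rceil$ and $\sigma=n^{-1/2}$. Cut $\{t:t/T\in I\}$ into $N$ consecutive groups of $4dn$ indices, dropping a remainder, and cut each group into $4d$ runs of length $n$. For $a=1,\dots,2d$, let $\hat\Theta_{j,a}$ be the average of $F(X_{t,T})$ over run $2a$ of group $j$. For technical convenience, its entries are truncated to $[-T,T]$ and rounded to multiples of $1/T$.

Near a tie, $\lambda_1(\hat\Theta_{j,a})$ can have a bias of order $\sigma$, which averaging does not remove. We therefore average characteristic polynomials. The mixed discriminant
$$\mathrm{md}(A_1,\dots,A_d)=\frac1{d!}\,\frac{\partial^d}{\partial x_1\cdots\partial x_d}\det\Big(\sum_a x_aA_a\Big)$$
is multilinear. It satisfies $\mathrm{md}(A,\dots,A)=\det A$ and
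$$\mathrm{md}(GA_1G,\dots,GA_dG)=(\det G)^2\,\mathrm{md}(A_1,\dots,A_d),\qquad|\mathrm{md}(A_1,\dots,A_d)|\le C_d\prod_a\|A_a\|.\tag{3.1}$$
Define
$$\hat p(c)=\sum_{j=1}^N\hat w_j\,\mathrm{md}(c-\hat\Theta_{j,1},\dots,c-\hat\Theta_{j,d}),\qquad
\hat w_j=\prod_{i=1}^d\frac1{\sigma+\lambda_1(\hat\Theta_{j,d+i})-\lambda_i(\hat\Theta_{j,d+i})}.$$
The weights balance the noise across groups.

Noise can move a multiple root off the real axis, so we do not use the largest root of $\hat p$. The logarithmic derivative is more stable. If $p$ is a positive combination of characteristic polynomials with the same largest root $\lambda$, then $1\le(c-\lambda)p'(c)/p(c)\le d$ for all $c>\lambda$. This suggests the estimator
$$\hat\lambda(I,h)=\inf\big\{l\in\mathbb R:(c-l)|\hat p'(c)|\le2d\,\hat p(c)\text{ for all }c\ge l\big\}.\tag{3.2}$$
It is finite because $\hat p$ has degree $d$ and a positive leading coefficient.

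## 4 Estimating the Point $u_0$

Let $\delta=\delta_T$ be given by (1.1), and set
$$h=\delta^k,\qquad h_0=T^{-m/(3m-1)},\qquad M=\lfloor1/\delta\rfloor,\qquad I_i=((i-1)\delta,i\delta].$$
We will assume that $u_0\ge1/B$ for a constant $B$, and we estimate the initial level by $\hat\lambda_0=\hat\lambda((0,1/B],h_0)$. Given a threshold $\tau$, let
$$\hat r_i=\begin{cases}+1&\text{if }|\hat\lambda(I_i,h)-\hat\lambda_0|>\tau h,\\-1&\text{otherwise,}\end{cases}\qquad S_i=\sum_{l=1}^i\hat r_l,\qquad S_0=0.$$
Let $\nu$ be the first $i\le M$ with $S_i-\min_{l\le i}S_l\ge\sqrt M$, or $\nu=M$ if there is none. Our estimator is
$$\hat u_0=\delta\cdot\operatorname*{arg\,min}_{0\le i\le\nu}S_i,$$
with ties broken arbitrarily. The minimization fits a step function to the test outcomes, much as in Mallik, Banerjee and Sen (2013). The stopping rule is that of Page (1954). It makes the behaviour of $\lambda$ long after $u_0$ irrelevant.

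## 5 Asymptotic Properties

### 5.1 Assumptions

Fix $1\le m\le d$, $k>1$ and $B\ge2$.

- **(A1)** $\|\mathbb E[F(X_{t,T})]-\Theta(u)\|\le B(|t/T-u|+1/T)$ for all $t,T,u$.
- **(A2)** The array is strongly mixing with $\alpha(l)\le Be^{-l/B}$, and $\mathbb E\|F(X_{t,T})\|^3\le B$.
- **(A3)** If $m<d$, then $\lambda_1(\Theta(u))-\lambda_{m+1}(\Theta(u))\ge1/B$ for all $u$.
- **(A4)** $\lambda$ is constant on $[0,u_0]$, where $1/B\le u_0\le1-1/B$.
- **(A5)** For $0\le x\le y\le1/B$,
$$|\lambda(u_0+x)-\lambda(u_0)|\ge x^k/B,\qquad|\lambda(u_0+y)-\lambda(u_0+x)|\le By^{k-1}(y-x).$$

Conditions (A1) and (A2) follow, for some $B$, from conditions (C1)–(C4) of Vogt and Dette applied to the entries of $F$. By (A1), $\Theta$ is $B$-Lipschitz. Condition (A3) is empty for $m=d$. Condition (A5) is what we mean by a cusp of order $k$. It holds for some $B$ if $\lambda(u)=\lambda(0)+g(u)(u-u_0)_+^k$ with $g$ Lipschitz and $g(u_0)\ne0$.

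We write $\mathcal P$ for the class of processes satisfying (A1)–(A5).

### 5.2 Convergence of the estimators

For an interval $I$, let $\lambda_I^+=\sup_I\lambda$ and $\mathrm{osc}_I=\sup_I\lambda-\inf_I\lambda$.

**Theorem 5.1.** *Assume (A1)–(A3), $T^{-1/2}\le h\le T^{-1/3}$ and $N\ge1$. For every $\rho\ge\max\{h,\mathrm{osc}_I\}$,*
$$\mathbb P\big(|\hat\lambda(I,h)-\lambda_I^+|>8d\rho\big)\le C\Big\{\frac h\rho+\Big(\frac\sigma\rho\Big)^mN^{-1/2}+N^{-1/(2d+2)}\Big\}+o(1).$$
*The constant $C$ and the null sequence $o(1)$ depend only on $d$ and $B$.*

Although $\hat p$ has degree $d$, the main stochastic term has the exponent $m$.

**Theorem 5.2.** *There is $\tau_0=\tau_0(d,m,k,B)$ such that, for every fixed $\tau\ge\tau_0$,*
$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P}\mathbb P(|\hat u_0-u_0|>K\delta_T)=0.$$

The estimator uses $k$, $m$ and $B$. We do not address adaptation to these quantities.

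### 5.3 Lower bounds

In all lower bounds, $F(x)=xx^\top$ and $B\ge B_0$, where $B_0$ depends only on $d$ and $k$. Infima run over all estimators. The proofs use only diagonal Gaussian processes, so the bounds also apply to the largest of $d$ variances.

**Theorem 5.3.**

*(a) There is $c>0$ such that*
$$\liminf_{T\to\infty}\inf_{\tilde u_T}\sup_{\mathcal P}\mathbb P(|\tilde u_T-u_0|\ge c\delta_T)\ge\tfrac14.$$

*(b) Let $\tilde u_T$ be any sequence of estimators and let $0<r_T=o(\delta_T)$. There is a diagonal Gaussian process in $\mathcal P$, with $\theta$ and $u_0$ not depending on $T$, for which $\tilde u_T-u_0$ is not $O_p(r_T)$. It can be chosen so that, as $x\searrow0$,*
$$\lambda(u_0+x)-\lambda(u_0)\sim x^k,\qquad\mathscr D(u_0+x)\sim\frac{x^{k+1}}{k+1}.$$

Theorems 5.2 and 5.3(a) show that $\delta_T$ is the minimax rate. The rate of Vogt and Dette is asserted for each fixed process, and a minimax bound alone would not exclude a statement of that kind. Part (b) does.

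Now let $\mathcal P_0$ be the class of processes that satisfy (A1)–(A3) and have $\lambda$ constant on $[0,1]$.

**Theorem 5.4.** *Uniformly over $\mathcal P_0$,*
$$\hat\lambda((0,1],h_0)-\lambda(0)=O_p(T^{-m/(3m-1)}).$$
*Conversely, there is $c>0$ such that*
$$\liminf_{T\to\infty}\inf_{\tilde\lambda_T}\sup_{\mathcal P_0}\mathbb P\big(|\tilde\lambda_T-\lambda(0)|\ge cT^{-m/(3m-1)}\big)\ge\tfrac14.$$

For $m\ge2$, the integral of $\lambda$ therefore has no uniformly $\sqrt T$-consistent estimator. For a bivariate process without a gap condition, the best rate for a constant $\lambda$ is $T^{-2/5}$.

### 5.4 Smoothness measured by $\mathscr D$

Vogt and Dette place their smoothness condition on the measure of time-variation. The corresponding uniform condition here is

- **(A5′)** $x^{k+1}/B\le\mathscr D(u_0+x)\le Bx^{k+1}$ for $0\le x\le1/B$.

By (2.1), (A5) implies (A5′) with a larger constant. Condition (A5′) also allows the change to arrive in short bursts. Let $\mathcal P'$ be the class defined by (A1)–(A4) and (A5′).

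**Theorem 5.5.**

*(a) There is an estimator whose error is $O_p((\log T/T)^{1/(3k)})$ uniformly over $\mathcal P'$.*

*(b) If $m\ge2$ and $\gamma>1/(3k)$, then*
$$\liminf_{T\to\infty}\inf_{\tilde u_T}\sup_{\mathcal P'}\mathbb P(|\tilde u_T-u_0|\ge T^{-\gamma})\ge\tfrac12.$$

For $m\ge2$, this determines the minimax exponent over $\mathcal P'$. Factors of order $T^{o(1)}$ remain open.

### 5.5 Comparison of the rates

The table lists the exponent $e$ in the rate $T^{-e}$.

| | $\mathcal P$, $m=1$ | $\mathcal P$, $m=2$ | $\mathcal P$, $m=3$ | $\mathcal P'$, $m\ge2$ | Vogt–Dette (one-to-one features) |
|---|---|---|---|---|---|
| $k=2$ | 1/5 | 2/11 | 3/17 | 1/6 | 1/6 |
| $k=3$ | 1/7 | 1/8 | 3/25 | 1/9 | 1/8 |
| $k=4$ | 1/9 | 2/21 | 1/11 | 1/12 | 1/10 |

The exponent in (1.1) exceeds $1/(2k+2)$ exactly when $(m-1)k<2m-1$. When $(m-1)k>2m-1$, Theorem 5.3(b) shows that no method extends the rate of Vogt and Dette to the largest eigenvalue. Their one-to-one requirement therefore cannot simply be dropped, whatever estimator is used.

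## Appendix

Constants $C$ and $c$ may change from line to line. They depend only on $d,m,k,B$ and on the parameters fixed in the statement being proved. For a random function $\theta$, we write $\bar{\mathbb P}_\theta$ for the corresponding mixture of the laws in Definition 2.1. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. For deterministic functions, direct calculation gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le C\sum_{t=1}^T|\theta(t/T)-\tilde\theta(t/T)|^2.\tag{A.1}$$

### Auxiliary Results

The first lemma serves the upper bounds. Let $v_j$ be any rescaled time point of group $j$.

**Lemma A.1.** *Assume (A1), (A2) and $T^{-1/2}\le h\le T^{-1/3}$. Then*
$$\|\mathbb E\hat\Theta_{j,a}-\Theta(v_j)\|\le Ch,\qquad\mathbb E\|\hat\Theta_{j,a}-\Theta(v_j)\|^2\le C\sigma^2.$$
*For any family of disjoint intervals, the joint law of all the matrices $\hat\Theta_{j,a}$ is within $o(1)$ in total variation of the product of their laws. This null sequence depends only on $d$ and $B$.*

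**Proof.** By Davydov's inequality, the entries of $F(X_{t,T})$ have covariances at lag $l$ bounded by $C\alpha(l)^{1/3}$. An entry $\xi$ of a run average thus has variance at most $C\sigma^2$. Its bias is at most $Ch$ by (A1). Truncation does not increase the variance, and it moves the mean by at most $\mathbb E\xi^2/T$. Rounding moves $\xi$ by at most $1/T$. Since $1/T\le h\le2\sigma$, both bounds follow.

Each matrix takes at most $L=(2T^2+1)^{d^2}$ values and is separated from all earlier ones by an unused run. Summing the mixing inequality over these values shows that making it independent of the earlier ones costs at most $L\alpha(n)$ in total variation. The total cost is at most $TL\alpha(n)$, which tends to zero because $n\ge\sqrt T$. ∎

The next lemma is the core of the lower bounds. It prescribes the maximum of $m$ random sequences without affecting their joint moments of order less than $m$.

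**Lemma A.2.** *For each $m\ge1$ there are $\epsilon_0\in(0,\frac12]$ and $Q$ with the following property. For every $N$ and every $a\in[-\epsilon_0,\epsilon_0]^{\{0,\dots,N\}}$, there is a random array $y_i(j)\in[0,\frac12]$, $1\le i\le m$, $0\le j\le N$, such that:*

1. *for every $j<N$, some row $i$ has $y_i(j)=y_i(j+1)=0$;*
2. *each column takes at most $Q$ values, and $(y(j))_{j\le l}$ is independent of $(y(j))_{j\ge l+m}$ for every $l$;*
3. *the joint moments of order less than $m$ of the array $(a_j-y_i(j))_{i,j}$ do not depend on $a$.*

**Proof.** For $m=1$, take $y=0$. Let $m\ge2$. For a multiset $\beta$ of positions $(i,j)$, write $y^\beta$ for the product of the corresponding entries. Only multisets with $|\beta|<m$ are considered.

Let $U_{-1},\dots,U_N$ be independent and uniform on $\{1,\dots,m\}$, and put
$$\chi_i(j)=1(i\notin\{U_{j-1},U_j\}).$$
We take $y_i(j)=\chi_i(j)w_i(j)$ with $w$ independent of $\chi$. Then property 1 holds with $i=U_j$. Since $|\beta|<m$, some row does not occur in $\beta$. If all the relevant $U_j$ equal that row, then $\chi^\beta=1$. Hence
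$$\mathbb E\chi^\beta\ge m^{-2m}.\tag{A.2}$$

Fix a set $\Gamma$ of $m$ points in $[0,1/(2m)]$. Let $w=\sum_{l=0}^N\xi_l$, where the arrays $\xi_l$ are independent. The array $\xi_l$ has entries in $\Gamma$ on the columns $l,\dots,\min(l+m-1,N)$, which we call its window, and is zero elsewhere. Whatever the laws of the $\xi_l$, we have $y_i(j)\in[0,\frac12]$ and property 2.

For $a=0$, let each $\xi_l$ be uniformly distributed, and call the resulting arrays $w_\circ$ and $y_\circ$. The entries of $w_\circ$ are independent. For general $a$, it suffices to achieve
$$\mathbb Ew^\beta=M_\beta(a):=\frac{\mathbb E(y_\circ+a)^\beta}{\mathbb E\chi^\beta}\quad\text{for all }\beta,\tag{A.3}$$
where $a_j$ is added to every entry of column $j$. Indeed, $y$ then has the same moments of order less than $m$ as $y_\circ+a$, which gives property 3.

Let $K_\beta(a)$ be the cumulants computed formally from the numbers $M_\beta(a)$. Suppose that an unused column splits $\beta$ into two nonempty parts. Numerator and denominator in (A.3) then factorize over the two parts, for $\beta$ and all its sub-multisets. Thus $K_\beta(a)=0$. In particular, $K_\beta(a)$ vanishes unless $\beta$ lies in the window starting at its leftmost column. The $K_\beta(0)$ are the cumulants of $w_\circ$, and (A.2) gives $|K_\beta(a)-K_\beta(0)|\le C\epsilon_0$.

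We now alter the law of each $\xi_l$. For $\beta$ in its window, we increase the cumulant by $K_\beta(a)-K_\beta(0)$ if the leftmost column of $\beta$ is $l$, and leave it unchanged otherwise.

This is possible for some $\epsilon_0>0$ depending only on $m$. Monomials of degree less than $m$ are linearly independent on a product of copies of $\Gamma$. Hence the linear map from signed measures to their moments, including total mass, is onto. The uniform law charges every point, so all nearby moment vectors of mass one come from probability measures. Finally, moments are polynomials in the cumulants.

Cumulants add under independent sums. Therefore $w$ has the cumulants $K_\beta(a)$, and (A.3) holds. ∎

We next compare mixtures whose priors are dependent. From now on, $s=(Th^3)^{1/2}$.

**Lemma A.3.** *Fix integers $r,Q\ge1$ and $\epsilon>0$. Suppose $Th\ge1$ and $s\le T^{-\epsilon}$. Let $J_1,\dots,J_N$, $N\le T$, be disjoint intervals of length at most $Qh$. Let $\theta^0,\theta^1$ be random functions that equal the same deterministic function outside $\bigcup_jJ_j$. Assume that on this union:*

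1. *$|\theta^b_i|\le h$ for all $i$ and $b=0,1$;*
2. *for each $b$, the restrictions of $\theta^b$ to $J_1,\dots,J_N$ form a 1-dependent sequence, and each restriction takes at most $Q$ values;*
3. *the values of $\theta^0$ and $\theta^1$ have the same joint moments of order less than $r$.*

*Then $\mathrm{KL}(\bar{\mathbb P}_{\theta^1},\bar{\mathbb P}_{\theta^0})\le CNs^{2r}$ for all large $T$.*

**Proof.** Only the coordinates $X_{ti}$ of $X_{t,T}$ with $i\le m$ and $t/T\in\bigcup_jJ_j$ matter. Let $\sum^{(j)}$ denote summation over $i\le m$ and $t/T\in J_j$, and write $\theta_{ti}=\theta_i(t/T)$. For complex $z$ with $|z|h\le\frac12$, put
$$L_j(z)=\exp{\sum}^{(j)}\Big\{-\frac12\log(1+z\theta_{ti})+\frac{X_{ti}^2}2\,\frac{z\theta_{ti}}{1+z\theta_{ti}}\Big\}.$$
Let $E^b$ denote expectation over $\theta=\theta^b$ with the data held fixed. Define
$$Z_j^b(z)=E^b\prod_{l\le j}L_l(z),\qquad R_j^b=Z_j^b/Z_{j-1}^b,\qquad Z_0^b=Z_{-1}^b=1.$$
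Then $R_j^b(1)$ is the conditional density of block $j$ given the earlier blocks under $\bar{\mathbb P}_{\theta^b}$, relative to the standard normal law.

The coefficient of $z^q$ in $\prod_lL_l(z)$ is a polynomial of degree $q$ in the values of $\theta$. By assumption 3, $Z_j^0$ and $Z_j^1$ have the same Taylor coefficients of order less than $r$. The same is then true of $R_j^0$ and $R_j^1$.

*Step 1: a single block.* Let
$$W_j=1+\frac1s\max_\theta\Big|{\sum}^{(j)}\theta_{ti}(X_{ti}^2-1)\Big|+\frac1{Th}{\sum}^{(j)}X_{ti}^2,$$
where the maximum runs over the at most $2Q$ possible restrictions to $J_j$. The weights $\theta_{ti}/s$ are bounded by one and have a bounded sum of squares. Under any realization of either prior, $|\mathbb EX_{ti}^2-1|\le h$, so each sum $s^{-1}\sum^{(j)}\theta_{ti}(X_{ti}^2-1)$ has mean $O(s)$. The moment generating function of the $\chi^2$ law now gives
$$\mathbb Ee^{cW_j}\le C\tag{A.4}$$
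under both mixtures. Taylor expansion yields
$$|\log L_j(z)|\le C(|z|s+|z|^2s^2)W_j.\tag{A.5}$$
Since $h\le s$, it follows that $|L_j(z)-1|\le\frac18$ for $|z|\le c/(sW_j)$. By Cauchy's estimate, the coefficient of $z^q$ in $L_j$ is at most $(CsW_j)^q$ in modulus.

*Step 2: a recursion.* Expand $\prod_{i\le j}\{1+(L_i-1)\}$ and sort the terms by the length $l$ of the run of factors $L_i-1$ that ends at $j$. By 1-dependence, omitting $b$,
$$Z_j=Z_{j-1}+\sum_{l=1}^ja_{j,l}Z_{j-l-1},\qquad a_{j,l}=E\prod_{i=j-l+1}^j(L_i-1).$$
Therefore
$$R_j=1+\sum_{l=1}^j\frac{a_{j,l}}{R_{j-1}\cdots R_{j-l}}.\tag{A.6}$$
On the disc $|z|\le c/(s\max_iW_i)$, we have $|a_{j,l}|\le8^{-l}$. Induction on $j$ shows that $R_j$ is analytic there, with $|R_j-1|\le\sum_{l\ge1}4^{-l}<\frac12$.

Moreover, $a_{j,l}=O(z^l)$ at the origin. The coefficient of $z^q$ in (A.6) thus involves only $l\le q$, and only coefficients of $R_{j-1},\dots,R_{j-l}$ of order at most $q-l$. By induction on $q$, its modulus is at most
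$$C_q\big(s\max_{j-q<i\le j}W_i\big)^q.\tag{A.7}$$

*Step 3: the divergence.* Let $\Omega=\{\max_iW_i\le T^{\epsilon/(r+1)}\}$. On $\Omega$, the disc of Step 2 has radius at least $cT^{-\epsilon/(r+1)}/s\to\infty$. By Cauchy's estimate, the terms of order greater than $r$ contribute at most $Cs^{r+1}T^\epsilon\le Cs^r$ to $R_j^b(1)$. The terms of order less than $r$ cancel in the difference. Using (A.7) for the term of order $r$, we get
$$|R_j^1(1)-R_j^0(1)|\le Cs^r\max_{j-r<i\le j}W_i^r\quad\text{on }\Omega.$$
The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\bar{\mathbb P}_{\theta^1},\bar{\mathbb P}_{\theta^0})\le\sum_{j=1}^N\mathbb E\,\frac{(R_j^1(1)-R_j^0(1))^2}{R_j^0(1)R_j^1(1)},$$
with expectation under $\bar{\mathbb P}_{\theta^1}$. By (A.4), the event $\Omega$ contributes at most $Cs^{2r}$ to each term.

For any data, $R_j^b(1)$ is a weighted average of values of $L_j(1)$. By (A.5), the integrand is thus at most $2e^{CsW_j}$. By (A.4) and the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ decays faster than any power of $T$. Since $s\ge1/T$, the lemma follows. ∎

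**Lemma A.4.** *Fix $\epsilon>0$, and suppose $Th\ge1$ and $s\le T^{-\epsilon}$. Let $J=[u_*,u_*+Nh]\subset[0,1]$, and let $E\subset J$ be a nonempty set of at most three points. Let $\ell^0,\ell^1:J\to[-\epsilon_0h,\epsilon_0h]$ be Lipschitz with constant $O(1/N)$. Then there are random functions $\theta^0,\theta^1:J\to\mathbb R^m$, with finitely many realizations, such that:*

1. *$\max_i\theta_i^b=\ell^b$;*
2. *each $\ell^b-\theta_i^b$ is 1-Lipschitz, takes values in $[0,h/2]$ and vanishes near $E$;*
3. *if both are extended outside $J$ by the same deterministic function, then*
$$\mathrm{TV}(\bar{\mathbb P}_{\theta^0},\bar{\mathbb P}_{\theta^1})\le C(Ns^{2m})^{1/2}+o(1).$$

**Proof.** Apply Lemma A.2 with $a_j=\ell^b(u_*+jh)/h$. Place column $j$ at the node $u_*+jh$ and interpolate linearly, obtaining functions $y_i^b$ on $J$. Property 1 of that lemma gives $\min_iy_i^b(u)=0$ for every $u\in J$. Let $\tilde\ell^b$ be the linear interpolant of $\ell^b$ at the same nodes. Set
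$$\omega(u)=\min\{1,(\mathrm{dist}(u,E)/h-1)_+\},\qquad\theta_i^b=\ell^b-h\omega y_i^b,\qquad\tilde\theta_i^b=\tilde\ell^b-hy_i^b.$$
Claims 1 and 2 follow, because $y_i^b$ and $\omega$ have slopes at most $1/(2h)$ and $1/h$.

The values of $\tilde\theta^b$ are fixed linear combinations of the entries $a_j-y_i(j)$. Their joint moments of order less than $m$ therefore do not depend on $b$. Merging the cells between nodes into blocks of $m$ cells makes the restrictions 1-dependent. Lemma A.3 with $r=m$ and Pinsker's inequality give
$$\mathrm{TV}(\bar{\mathbb P}_{\tilde\theta^0},\bar{\mathbb P}_{\tilde\theta^1})\le C(Ns^{2m})^{1/2}.$$
Finally, $|\ell^b-\tilde\ell^b|=O(h/N)$, and $\omega\ne1$ at only $O(Th)$ sample points. By (A.1), $\mathrm{KL}(\mathbb P_{\theta^b},\mathbb P_{\tilde\theta^b})=O(s^2)=o(1)$, uniformly over realizations. The triangle inequality gives claim 3. ∎

### Proof of Theorem 5.1

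By Lemma A.1, it suffices to prove the bound without the term $o(1)$ when the matrices $\hat\Theta_{j,a}$ are independent.

*Step 1: the weights.* Put
$$\gamma_{ji}=\lambda_1(\Theta(v_j))-\lambda_i(\Theta(v_j)),\qquad w_j=\prod_{i=1}^d(\sigma+\gamma_{ji})^{-1},\qquad V_j=\hat w_j/w_j.$$
By Weyl's inequality, both $V_j$ and $1/V_j$ are at most $\prod_i(1+2\|\hat\Theta_{j,d+i}-\Theta(v_j)\|/\sigma)$. By independence and Lemma A.1, they have bounded second moments. Since $\sum_jV_j\ge N^2/\sum_jV_j^{-1}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\frac{(\sum_jV_j^2)^{1/2}}{\sum_jV_j}\le CN^{-1/2}.\tag{A.8}$$

*Step 2: a fixed argument.* Let $p(c)=\sum_j\hat w_j\det(c-\Theta(v_j))$. Take $c=\lambda_I^++x$ with $x\ge\rho$, and write $Y_j=c-\Theta(v_j)$. The eigenvalues of $Y_j$ lie in the respective intervals $[x+\gamma_{ji},2x+\gamma_{ji}]$, and $\gamma_{j1}=0$. Hence
$$\frac{p(c)}{2x}\le p'(c)\le\frac{d\,p(c)}x.\tag{A.9}$$
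Using (A3) for the factors with $i>m$, we also get
$$w_j\det Y_j\ge C^{-1}\min(1,x/\sigma)^m,\qquad w_j\det(Y_j+\sigma)\le(1+2x/\sigma)^d.\tag{A.10}$$

Let $D_j=\mathrm{md}(c-\hat\Theta_{j,1},\dots,c-\hat\Theta_{j,d})$. By (3.1),
$$\frac{D_j}{\det Y_j}=\mathrm{md}(1+\Delta_1,\dots,1+\Delta_d),\qquad\Delta_a=Y_j^{-1/2}(\Theta(v_j)-\hat\Theta_{j,a})Y_j^{-1/2}.$$
The $\Delta_a$ are independent, with $\|\mathbb E\Delta_a\|\le Ch/x$ and $\mathbb E\|\Delta_a\|\le C\sigma/x$. Multilinearity gives
$$\Big|\frac{\mathbb ED_j}{\det Y_j}-1\Big|\le\frac{Ch}x,\qquad\text{and, for }x\ge\sigma,\quad\mathbb E\Big|\frac{D_j}{\det Y_j}-1\Big|\le\frac{C\sigma}x.\tag{A.11}$$
Applying (3.1) with $G=(Y_j+\sigma)^{-1/2}$ gives $\mathbb ED_j^2\le C\det(Y_j+\sigma)^2$.

Condition on the weights. The bias of $\hat p(c)$ for $p(c)$ is at most $C(h/x)p(c)$. By (A.10), the standard deviation of $\hat p(c)$ is at most $C(1+2x/\sigma)^d(\sum_jV_j^2)^{1/2}$, while $p(c)\ge C^{-1}\min(1,x/\sigma)^m\sum_jV_j$. Combining these bounds with (A.8) and the second part of (A.11), we obtain
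$$\mathbb E\Big|\frac{\hat p(c)}{p(c)}-1\Big|\le C\Big\{\frac hx+e(x)\Big\},\qquad
e(x)=\begin{cases}(\sigma/x)^mN^{-1/2},&x\le\sigma,\\\min\{\sigma/x,\,(x/\sigma)^dN^{-1/2}\},&x>\sigma.\end{cases}\tag{A.12}$$

*Step 3: uniformity.* Let $x_l=2^l\rho$ for $l\ge0$. On $\lambda_I^++[x_l,2x_l]$, the function $p$ varies by a factor of at most $2^d$, and $p'\ge p/(4x_l)$. By equivalence of norms, every polynomial $q$ of degree at most $d$ satisfies
$$|q|+x_l|q'|\le C\sum_{i=0}^d\big|q\big(\lambda_I^++x_l(1+i/d)\big)\big|$$
on this interval. Apply this to $q=\hat p-p$ and sum (A.12) over $l$. This yields
$$\mathbb E\sup_{c\ge\lambda_I^++\rho}\Big(\Big|\frac{\hat p}p-1\Big|+\Big|\frac{\hat p'}{p'}-1\Big|\Big)\le C\sum_{l\ge0}\Big\{\frac h{x_l}+e(x_l)\Big\}\le C\Big\{\frac h\rho+\Big(\frac\sigma\rho\Big)^mN^{-1/2}+N^{-1/(2d+2)}\Big\}.$$

*Step 4: conclusion.* Suppose that the supremum is at most $\frac13$, and let $c_0=\lambda_I^++\rho$. For $c\ge c_0$, (A.9) gives
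$$(c-c_0)|\hat p'(c)|\le\tfrac43d\,p(c)\le2d\,\hat p(c).$$
Thus $\hat\lambda(I,h)\le c_0$. Conversely, if $l\le c_0$ belongs to the set in (3.2), then
$$c_0-l\le2d\,\frac{\hat p(c_0)}{\hat p'(c_0)}\le4d\,\frac{p(c_0)}{p'(c_0)}\le8d\rho.$$
Hence $|\hat\lambda(I,h)-\lambda_I^+|\le8d\rho$. Markov's inequality completes the proof. ∎

### Proof of Theorem 5.2

Both $h$ and $h_0$ lie in $[T^{-1/2},T^{-1/3}]$. They satisfy
$$T^mh^{3m-1}\delta=1,\qquad T^mh_0^{3m-1}=1.\tag{A.13}$$
The second identity and Theorem 5.1 give $\hat\lambda_0-\lambda(0)=O_p(h_0)$ uniformly. As $h_0=o(h)$, we may work on the event $|\hat\lambda_0-\lambda(0)|\le h$.

Each window $I_i$ has $N\asymp\delta/h\to\infty$ groups, and the first identity gives $(\sigma/h)^mN^{-1/2}\le C$. Let
$$G_i=\big\{|\hat\lambda(I_i,h)-\lambda_{I_i}^+|\le8d(K_0h+\mathrm{osc}_{I_i})\big\},\qquad\zeta_i=2\cdot1(G_i)-1.$$
By Lemma A.1, we may treat the $\zeta_i$ as independent, at a total cost of $o(1)$. By the preceding proof, a large constant $K_0$ ensures $\mathbb E\zeta_i\ge\frac12$ for all $i$ and all large $T$. Put $\tau_0=8dK_0+1$.

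If $I_i\subset[0,u_0]$, then $G_i$ implies $\hat r_i=-1$. If $I_i=(u_0+x,u_0+x+\delta]$ with $K_1\delta\le x\le1/B-\delta$ and $K_1\ge1$, then (A5) gives
$$|\lambda_{I_i}^+-\lambda(0)|\ge x^k/B,\qquad\mathrm{osc}_{I_i}\le2^{k-1}Bx^k/K_1,\qquad h\le x^k/K_1^k.$$
For a large integer $K_1$, depending on $\tau$, the event $G_i$ then implies $\hat r_i=1$. Set
$$i_0=\lfloor u_0/\delta\rfloor,\qquad i_1=i_0+K_1+1,\qquad i_2=\lfloor(u_0+1/B)/\delta\rfloor.$$
We have shown that $\hat r_i\le-\zeta_i$ for $i\le i_0$ and $\hat r_i\ge\zeta_i$ for $i_1<i\le i_2$.

By Hoeffding's inequality, a sum of $l$ of the $\zeta_i$ exceeds $l/4$ except with probability at most $e^{-l/32}$. The event $\nu\le i_0$ requires a negative sum of at least $\sqrt M$ consecutive $\zeta_i$. This has probability at most $M^2e^{-\sqrt M/32}\to0$. With probability tending to one, we also have $S_{i_2}-S_{i_1}>(i_2-i_1)/4\ge\sqrt M$, and hence $\nu\le i_2$.

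Finally, let $L\ge4(K_1+1)$. Outside an event of probability at most $Ce^{-L/32}$,
$$S_{i_0-l}>S_{i_0}\quad(L\le l\le i_0),\qquad S_{i_1+l}>S_{i_1}+l/4\ge S_{i_0}\quad(L\le l\le i_2-i_1).$$
Together with $i_0<\nu\le i_2$, this places every minimizer between $i_0-L$ and $i_1+L$. All bounds are uniform over $\mathcal P$, and $L$ is arbitrary. ∎

### Proof of Theorem 5.3

*Step 1: a space of processes.* Consider pairs $(u_0,\theta)$ with the following properties, where $\ell=\max_i\theta_i$:

- (i) $u_0\in(\frac14,\frac34)$, and $\ell=0$ on $[0,u_0]$;
- (ii) $\theta_i(u)=(u-u_0)_+^k$ for all $i$ and all $u$ in some neighbourhood of $u_0$;
- (iii) $\ell$ is Lipschitz, and $\ell'(u)/\{k(u-u_0)^{k-1}\}$ stays in a compact subset of $(\frac12,2)$ for almost all $u>u_0$;
- (iv) each $\ell-\theta_i$ is 1-Lipschitz with values in $[0,\frac12]$.

Attach to each pair the continuous function $g$ that equals $1$ on $[0,u_0]$ and $\ell(u)/(u-u_0)^k$ afterwards. Let $\mathcal K_0$ be the set of the triples $(u_0,\theta,g)$. Its closure $\mathcal K$ in $\mathbb R\times C[0,1]^{m+1}$ is a nonempty complete metric space.

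At every point of $\mathcal K$, the $\theta_i$ are $(2k+1)$-Lipschitz with values in $[-\frac12,2]$, and
$$\tfrac12(y^k-x^k)\le\ell(u_0+y)-\ell(u_0+x)\le2(y^k-x^k)\qquad(0\le x\le y\le1-u_0).$$
Hence $\mathbb P_\theta\in\mathcal P$ for $B\ge B_0(d,k)$. Moreover, $\ell(u)=g(u)(u-u_0)_+^k$ with $g$ continuous and $g(u_0)=1$. By (2.1), the two asymptotic relations in part (b) hold throughout $\mathcal K$.

*Step 2: a lower bound near each point of $\mathcal K_0$.* Fix such a point. For constants $c_1>0$ and $\eta\in(0,\frac14]$, set
$$\delta=c_1\delta_T,\qquad h=(2\delta)^k/\epsilon_0,\qquad N=\lceil\delta/h\rceil,\qquad J=[u_0,u_0+Nh],\qquad u_1=u_0+\eta\delta.$$
For large $T$, the interval $J$ lies in $[u_0,u_0+2\delta]$ and in the neighbourhood from (ii). Since $k>1$, we also have $Th\ge1$ and $s\le T^{-\epsilon}$ for some $\epsilon=\epsilon(m,k)>0$.

Let $\psi$ equal one on $(-\infty,\frac12]$, vanish on $[1,\infty)$ and be linear in between. Extend $\ell$ by zero to the left, and define
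$$\varphi(u)=u-\eta\delta\,\psi\Big(\frac{u-u_0}\delta\Big),\qquad\ell^0=\ell,\qquad\ell^1=\ell\circ\varphi.$$
These functions agree outside $J$. On $J$, they lie in $[0,\epsilon_0h]$ and have Lipschitz constants $O(\delta^{k-1})=O(1/N)$. Apply Lemma A.4 with $E=\{u_0,u_1,u_0+Nh\}$, and extend $\theta^0$ and $\theta^1$ by $\theta$. We have
$$Ns^{2m}\le CT^m\delta^{1+(3m-1)k}=Cc_1^{1+(3m-1)k}.$$
Thus $c_1$ can be fixed so that $\mathrm{TV}(\bar{\mathbb P}_{\theta^0},\bar{\mathbb P}_{\theta^1})\le\frac12$ for large $T$.

We check that all realizations of $(u_b,\theta^b)$, $b=0,1$, give points of $\mathcal K_0$. Since $\ell^1(u)=(u-u_1)_+^k$ near $u_1$, properties (i), (ii) and (iv) follow from Lemma A.4 for large $T$. For $u>u_1$,
$$1\le\frac{\varphi(u)-u_0}{u-u_1}\le1+4\eta,\qquad1\le\varphi'(u)\le1+2\eta\quad\text{a.e.}$$
Hence (iii) is preserved for small $\eta$. These inequalities and the uniform continuity of $g$ also show that $g$ changes by at most $C\eta+o(1)$ in the supremum norm. So all realizations lie within distance $C\eta+o(1)$ of the original point.

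The two change points are $\eta\delta$ apart. For any estimator, the probabilities of an error of at least $\eta\delta/2$ under the two mixtures add up to at least $1-\mathrm{TV}\ge\frac12$. Therefore some realization satisfies
$$\mathbb P_{\theta^b}\big(|\tilde u_T-u_b|\ge\eta c_1\delta_T/2\big)\ge\tfrac14.\tag{A.14}$$
This proves part (a).

*Step 3: a fixed process.* Suppose that $\tilde u_T-u_0=O_p(r_T)$ at every point of $\mathcal K$, and put $r_T'=(r_T\delta_T)^{1/2}$. Then the sets
$$\mathcal A_l=\big\{(u_0,\theta,g)\in\mathcal K:\mathbb P_\theta(|\tilde u_T-u_0|>r_T')\le\tfrac15\text{ for all }T\ge l\big\}$$
cover $\mathcal K$. For fixed $T$, the law $\mathbb P_\theta$ is continuous in $\theta$ in total variation. By Fatou's lemma, the probability above is lower semicontinuous in $(u_0,\theta)$. Each $\mathcal A_l$ is therefore closed.

By Baire's theorem, some $\mathcal A_l$ has nonempty interior, and so it contains a ball of $\mathcal K$ around a point of $\mathcal K_0$. Apply Step 2 at this point, with $\eta$ so small that all realizations lie in the ball for large $T$. Since $r_T'=o(\delta_T)$, (A.14) contradicts the definition of $\mathcal A_l$. This proves part (b). ∎

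### Proof of Theorem 5.4

For the upper bound, apply Theorem 5.1 with $I=(0,1]$ and $\rho=Kh_0$, $K\ge1$. By (A.13), the resulting bound is at most $C/K+o(1)$.

For the lower bound, apply Lemma A.4 with
$$J=[0,1],\qquad E=\{0\},\qquad N=\lceil C_1T^{m/(3m-1)}\rceil,\qquad h=1/N,\qquad\ell^0=0,\qquad\ell^1=\epsilon_0h.$$
All realizations belong to $\mathcal P_0$, and $Ns^{2m}=T^mh^{3m-1}\le C_1^{-(3m-1)}$. For large $C_1$, the two mixtures are eventually within total variation distance $\frac12$. Their levels differ by $\epsilon_0h$, and the argument for (A.14) gives the claim. ∎

### Proof of Theorem 5.5

**Proof of (a).** Let $w=(\log T/T)^{1/3}$. Cut $(0,1]$ into windows of length $w$, dropping a remainder. Form the groups of Section 3 with $h=w/(40d\log T)$. For large $T$, each window has $N\ge8\log T$ groups, and $\sigma\le Cw$.

By Lemma A.1 and the inequalities of Weyl and Chebyshev, there is a constant $C_1$ with the following property. With probability at least $\frac34$, $\lambda_1(\hat\Theta_{j,1})$ is within $C_1w$ of every value of $\lambda$ on its window. Under independence, the median over $j$ fails to have this property with probability at most $e^{-N/8}\le1/T$. By Lemma A.1, all the medians therefore have it with probability tending to one.

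Let $\tilde u$ be the right endpoint of the first window whose median differs from that of the initial window by more than $2C_1w$. Put $\tilde u=1$ if there is none. On the event above, $\tilde u\ge u_0$. By (2.1) and (A5′), the interval $[u_0,u_0+x]$ contains a point at which $|\lambda-\lambda(0)|\ge x^k/B$. Taking $x=(5BC_1w)^{1/k}$ gives $\tilde u\le u_0+x+w$. ∎

**Proof of (b).** Choose $\gamma'<\gamma$ in $(1/(3k),1/(2k))$, and put $\delta=T^{-\gamma'}$. Fix an integer $r$ with $r(3k\gamma'-1)>1$.

Let $\pi_0$ be uniform on $r$ distinct points of $[-1,0]$, and let $\mu_1$ be the unit mass at $1$. By Lagrange interpolation, some signed measure $\mu$ on these $r$ points has the same moments of order less than $r$ as $\mu_1$. For all $p\ge0$ up to some $p_0>0$,
$$\pi_p=\pi_0+p(\mu_1-\mu)$$
is a probability measure. It has the same moments of order less than $r$ as $\pi_0$. Set
$$h=\delta^k/p_0,\qquad x_0=(h\log T)^{2/(k+1)}.$$
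Since $k>1$, we have $h=o(x_0)$ and $x_0=o(\delta)$. Also $Th\to\infty$, $s$ decays polynomially, and $Ts^{2r}\to0$.

For $x_0/h<j\le\delta/h$, let $J_j=(\frac12+(j-1)h,\frac12+jh]$. Put $\theta_2(u)=H_j\,\mathrm{dist}(u,\partial J_j)$ on $J_j$ and $\theta_2=0$ elsewhere, where the $H_j$ are independent. Put $\theta_i=0$ for $i>2$. The two priors are as follows.

- Under prior 0, $H_j\sim\pi_0$ and $\theta_1(u)=(u-\frac12-\delta)_+^k$.
- Under prior 1, $H_j\sim\pi_{p_j}$ with $p_j=(jh)^k/h\le p_0$, and
$$\theta_1(u)=(u-\tfrac12-\delta)_+^k+\big(x_0-|u-\tfrac12-x_0|\big)_+^k.$$

Under prior 0, $\lambda=1+\theta_1$. The process belongs to $\mathcal P'$ with $u_0=\frac12+\delta$.

Under prior 1, $\lambda=1+\max(\theta_1,\theta_2)\ge1$ and $u_0=\frac12$. Let $\Lambda(x)=\int_{1/2}^{1/2+x}(\lambda-1)$. For $2x_0\le x\le\delta$, the number of $j\le x/h$ with $H_j=1$ has mean of order $x^{k+1}/h^2\ge(\log T)^2$. By Chernoff's bound and a union bound, all these counts are within a factor two of their means with probability tending to one. On this event, $\Lambda(x)\asymp x^{k+1}$ on $[0,\frac12]$, with constants depending only on $k$:

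- For $x\le x_0/2$, we have $\Lambda(x)=x^{k+1}/(k+1)$.
- For $2x_0\le x\le\delta$, each tent with $H_j=1$ has area $h^2/4$, and $\theta_1$ adds at most $O(x_0^{k+1})$.
- For $x_0/2\le x\le2x_0$, the claim follows by monotonicity.
- For $x\ge\delta$, we have $\Lambda(x)=\Lambda(\delta)+(x-\delta)^{k+1}/(k+1)$.

By (2.1), prior 1 gives mass $1-o(1)$ to $\mathcal P'$.

By (A.1), removing the second summand of $\theta_1$ costs a divergence of at most
$$CTx_0^{2k+1}=CT(h\log T)^{(4k+2)/(k+1)}.$$
This tends to zero, because $(4k+2)/(k+1)>3$ and $Th^3\to0$. After the removal, Lemma A.3 applies and bounds the divergence between the mixtures by $CTs^{2r}\to0$. The total variation distance between the original mixtures therefore tends to zero.

The two change points differ by $\delta$. Every estimator thus makes an error of at least $\delta/2$ with probability at least $\frac12-o(1)$ somewhere in $\mathcal P'$. Since $\delta/2\ge T^{-\gamma}$ for large $T$, the claim follows. ∎
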